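# How Often Must a Structured Perceptron Decode? Tight Bounds for Hard and Stochastic Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured perceptrons spend most of their time in the decoder. The classical guarantee for fitting $n$ examples with radius $R$ and margin $\delta$ is $O(nT)$ decoder calls, where $T=(R/\delta)^2$. We determine how many calls are necessary. With the ordinary decoder, every deterministic algorithm needs $\Omega(nT)$ calls. A new stochastic perceptron needs only $\tilde O(nT^{1/3}+T)$, even if the decoder returns an arbitrary violating output, and this is optimal. For $n\ge T$ and large dimension $D$, the exact order is $n\min\{T,(T\log^2D)^{1/3}\}$. The same bounds hold for finding a point in the intersection of $n$ convex sets given by separation oracles. If the decoder also reports the second-best output, the deterministic complexity falls to $\tilde\Theta(n\sqrt T+T)$.

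## 1 Introduction

In hierarchical classification, sequence labeling and parsing, the outputs are too numerous to list. The learner reaches them through a decoder, so the number of decoder calls is the natural measure of training cost.

Liu et al. (2013) proposed two batch algorithms for hierarchical classification. Their hard perceptron is deterministic. Their stochastic perceptron samples examples by multiplicative weights, following Clarkson, Hazan, and Woodruff (2010). Both use a decoder that finds the best two outputs, and both decode all $n$ examples for each update. Their guarantees therefore cost at least $nT$ calls, which is also the bound for the perceptron of Collins (2002). That algorithm needs neither randomness nor a second output. This raises the question of whether either resource can reduce the cost of training.

We show that each resource saves a polynomial factor, and that no saving is possible without one of them.

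**Table 1: Decoder calls needed to separate the data.** Tildes hide logarithms of $n$, $T$ and $D$.

| | Any violator, or best output | Best two outputs |
|---|---|---|
| Deterministic | $\Theta(nT)$ | $\tilde\Theta(n\sqrt T+T)$ |
| Randomized | $\tilde\Theta(nT^{1/3}+T)$ | $\tilde\Theta(nT^{1/3}+T)$ |

The lower right entry is essentially due to Carmon et al. (2021) and Asi et al. (2021). To our knowledge the other three are new.

The main result is the lower left entry. On large data sets it replaces $T$ passes by about $T^{1/3}$, using only the feedback available to the classical perceptron. It also accelerates the relaxation method for convex feasibility (Agmon 1954; Motzkin and Schoenberg 1954), while still returning an exactly feasible point.

Section 2 defines the problem and reviews earlier methods. Section 3 presents a hard and a stochastic algorithm and analyzes them. Section 4 proves the lower bounds.

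## 2 Problem Formulation

Let $(x_i,y_i)$, $1\le i\le n$, be the examples, with $n\ge2$. Let $\Phi$ be a joint feature map into $\mathbb R^D$. The feature gaps of example $i$ form a finite set
$$U_i=\{\Phi(x_i,y_i)-\Phi(x_i,z):z\ne y_i\},$$
whose elements have norm at most $R$. Put
$$m_i(w)=\min_{u\in U_i}w^\top u,\qquad C_i=\{w:m_i(w)>0\}.$$
Each $C_i$ is a convex cone. A *separator* is a point of $\bigcap_iC_i$. We write $B$ for the unit ball and $\Pi_B$ for projection onto it.

**Definition 1.** The data have margin $\delta>0$ if some unit vector $w_*$ satisfies $m_i(w_*)\ge\delta$ for all $i$. We set $\gamma=\delta/R$ and $T=\gamma^{-2}$.

**Definition 2.** A decoder is a fixed function of a query $(i,w)$.

- A *violation decoder* answers "correct" if $w\in C_i$. Otherwise it returns some $u\in U_i$ with $w^\top u\le0$.
- A *top-one decoder* is a violation decoder whose returned gap minimizes $w^\top u$.
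- A *top-two decoder* always returns a minimizing gap, even when $w\in C_i$.

The first is the kind of feedback used with inexact search (Huang, Fayong, and Guo 2012). The second is ordinary prediction, with ties broken against the true label. The third is the training oracle of Liu et al. (2013, Section 3.5).

An algorithm knows $n,D,R,\delta$, computes with real numbers, and sees the data only through the decoder.

### 2.1 Earlier Methods

The classical perceptron makes at most $T$ updates (Novikoff 1962; Collins 2002). It therefore needs at most $n(T+1)$ calls to a violation decoder. Cutting-plane methods need $\tilde O(nD)$ calls, which is no better in high dimension.

Faster methods use stronger access. The smooth perceptron of Soheili and Peña (2012) lists all constraints. Zhang, Saha, and Vishwanathan (2010) compute marginals, and Pillutla et al. (2018) use top-$K$ inference.

Asi et al. (2021), building on Carmon et al. (2021), minimize the maximum of $n$ convex 1-Lipschitz functions on $B$ to accuracy $\epsilon$ with $\tilde O(n\epsilon^{-2/3}+\epsilon^{-2})$ randomized value and subgradient queries. Applying this to $-m_i$ requires a top-two decoder. A top-one decoder reveals only $\min\{m_i,0\}$, which is already maximized at $w=0$. A violation decoder does not reveal even that.

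## 3 Perceptron Algorithms

One perceptron can visit the examples in turn and find a different good vector for each of them in $O(n+T)$ calls. The difficulty is to make these vectors agree. Both algorithms below keep one point per example and drive the points together, in the spirit of product-space and consensus methods (Pierra 1984; Boyd et al. 2011). A single shared perceptron takes the place of the projections that those methods require.

### 3.1 The Hard Algorithm

Algorithm 1 uses a top-two decoder and aims for margin $\delta-\epsilon$. Rescale so that $R=1$, and let $\varphi(x)=\cosh\|x\|$. The vector $s_i$ is a sum of vectors that are good for example $i$. Examples whose sums stray from the center receive more attention.

**Algorithm 1: Hard consensus perceptron**

Set $\eta=\epsilon/1200$, $K=\lceil 8(5+\ln 2n)/\epsilon\rceil$ and $v=a=s_1=\dots=s_n=0$. Perform the following pass $K$ times, then return $s_1/K$.

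1. Let $o$ minimize $\sum_i\varphi(s_i-o)$. Let $\pi$ be the probability vector with $\pi_i\propto\varphi(s_i-o)$. Put $g_i=\nabla\varphi(s_i-o)/\varphi(s_i-o)$.
2. For $i=1,\dots,n$, repeat the following $N_i=\lceil\pi_i/\eta\rceil$ times.
   - *Repair.* While the gap $u$ returned at $(i,v)$ has $v^\top u<\delta-\epsilon/2$, set $v\leftarrow\Pi_B(v+\epsilon u/2)$.
   - Record $v$.
   - *Drift.* Set $v\leftarrow\Pi_B\big(v-\frac{\pi_i}{N_i}(g_i+8(v-a))\big)$.
3. Let $\bar v_i$ be the mean of this pass's records for $i$. Set $s_i\leftarrow s_i+\bar v_i$ and $a\leftarrow\sum_i\pi_i\bar v_i$.

### 3.2 The Stochastic Algorithm

Algorithm 2 needs only a violation decoder. Its perceptron vector $v$ is tied to a second vector $a$ by a leash of length $\rho$. This coupling resembles elastic averaging (Zhang, Choromanska, and LeCun 2015). Here it serves to make large displacements of $v$ rare. There are two subroutines.

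- **Update$(u)$.** Set $v\leftarrow v+\gamma u/2$. If now $\|v-a\|>\rho$, move $v$ and $a$ equal distances toward each other until $\|v-a\|=\rho$.
- **Fix$(i,h)$.** While the decoder returns a gap $u$ at $(i,v-h)$, call Update$(u/\|u\|)$.

Let $p=4+4\ln n$, choose $\kappa\in[1,p/4]$, and define
$$\Gamma=\frac p\kappa,\qquad \sigma=\frac{\gamma}{20\sqrt D\,(n+8T)},\qquad L=\ln\frac5\sigma,\qquad N=5120e^{2\kappa}T,$$
$$K=\lceil14(\Gamma^2L^2T)^{1/3}\rceil,\qquad\theta=\frac{2L}K,\qquad\rho=\frac{\gamma}{12\theta\Gamma}.$$

**Algorithm 2: Leashed stochastic perceptron**

Start with $v=a=w=0$.

*Phase 1.* For $i=1,\dots,n$, repeat the following trial until both answers are "correct".

- Draw $h$ uniformly from the sphere of radius $\gamma/2$, and query $(i,v+h)$ and $(i,v-h)$.
- If a gap is returned, call Update$(u/\|u\|)$ for one returned gap $u$.

After the successful trial, set $c_i=r_i=v$.

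*Phase 2.* Repeat the following until $K$ passes have been made or all $r_i$ vanish. Then return $w$.

1. Put
$$F=\Big(\sum_i\|r_i\|^p\Big)^{1/p},\qquad h_i=\frac{\gamma r_i}{2F},\qquad \pi_i=\frac12\Big(\frac{\|r_i\|^p}{F^p}+\frac1n\Big).$$
2. With probability $N/(N+K)$, make a *sample step*: draw $i\sim\pi$ and run Fix$(i,h_i)$.
3. Otherwise make a *pass*. For every $i$, run Fix$(i,h_i)$ on a private copy of $(v,a)$, ending at $(v_i,a_i)$.
   - If $\|v_i-v\|>3\rho$ for some $i$, *reject* the pass and set $(v,a)\leftarrow(v_i,a_i)$ for one such $i$.
   - Otherwise *accept* it. With $\lambda=2\theta F/\gamma$, set
$$w\leftarrow w+\lambda v,\qquad r_i\leftarrow(1-\theta)r_i+\lambda(v_i-v)\quad\text{for all }i.$$

Phase 1 finds an interior point $c_i$ of each cone. Phase 2 keeps $w+r_i$ inside $C_i$ while shrinking all the residuals $r_i$. The exponent $1/3$ comes from balancing accepted and rejected passes. A similar balance underlies the ball acceleration used by Carmon et al. (2021).

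### 3.3 Convergence Analysis

**Theorem 1.** *For $0<\epsilon\le R$, Algorithm 1 returns $w\in B$ with $\min_im_i(w)\ge\delta-\epsilon$. It makes $O\big((nR/\epsilon+R^2/\epsilon^2)\log n\big)$ calls to a top-two decoder.*

*Proof.* Take $R=1$. Between passes, define
$$S=\min_o\ln\Big(\frac1n\sum_i\varphi(s_i-o)\Big)\ge0,\qquad E=S+\tfrac12\|v-w_*\|^2+4\|a-w_*\|^2.$$
Initially $E=4.5$. Primes denote values after a pass.

We have $\|\nabla\varphi\|\le\varphi$ and $\nabla^2\varphi\preceq\varphi I$. Also $\varphi(x+y)\le e^2\varphi(x)$ when $\|y\|\le2$. Use $o+a$ as a candidate for the new center. Taylor's theorem and $\ln(1+x)\le x$ give
$$S'-S\le\sum_i\pi_i\big(g_i^\top(\bar v_i-a)+4\|\bar v_i-a\|^2\big).\tag{1}$$

A drift has step size $\alpha=\pi_i/N_i\le\eta$ and direction $G=g_i+8(v-a)$, with $\|G\|\le17$. It changes $\frac12\|v-w_*\|^2$ by at most $-\alpha G^\top(v-w_*)+145\eta\alpha$. The step sizes in one pass sum to 1.

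Optimality of $o$ gives $\sum_i\pi_ig_i=0$. Moreover,
$$2(v-a)^\top(v-w_*)=\|v-a\|^2+\|v-w_*\|^2-\|a-w_*\|^2.$$
Summing over the drifts and applying Jensen's inequality yields
$$\sum\alpha\, G^\top(v-w_*)\ge\sum_i\pi_i\big(g_i^\top(\bar v_i-a)+4\|\bar v_i-a\|^2\big)+4\|a'-w_*\|^2-4\|a-w_*\|^2.\tag{2}$$

A repair update has $u^\top(w_*-v)>\epsilon/2$, so it lowers $\frac12\|v-w_*\|^2$ by at least $\epsilon^2/8$. Together with (1) and (2), this shows
$$E'\le E+145\eta-\frac{\epsilon^2}8\cdot(\text{number of repair updates in the pass}).$$
Thus there are $O(\epsilon^{-2}\log n)$ repair updates in total. The other calls number at most $K(n+1/\eta)$.

At the end, $\|s_i-o\|\le S+\ln2n\le4.5+145\eta K+\ln2n$ for every $i$, where $o$ is the final minimizer. Hence $\|s_1-s_i\|/K\le\epsilon/2$. By concavity, $m_i(s_i/K)\ge\delta-\epsilon/2$. Since $m_i$ is 1-Lipschitz, the claim follows. ∎

Taking $\epsilon=\delta/2$ gives the upper bound in the upper right entry of Table 1. An unknown optimal margin can be found by bisection with capped runs, at the cost of another logarithm.

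The proof uses only concavity, the Lipschitz bound and supergradients. So the maximum of any $n$ convex 1-Lipschitz functions on $B$ can be minimized deterministically with $\tilde O(n/\epsilon+1/\epsilon^2)$ queries. A remark of Carmon et al. (2021) attributes a deterministic $\Omega(n/\epsilon^2)$ bound to Woodworth and Srebro (2016). The nonsmooth bound proved there is $\Omega(n/\epsilon)$, which is consistent with Theorem 1.

We turn to Algorithm 2. Call Update$(u)$ *legal* if $\|u\|\le1$, $u^\top v\le\gamma/2$ and $u^\top w_*\ge\gamma$. All updates of Algorithm 2 are legal, because all offsets $h$ have norm at most $\gamma/2$.

**Lemma 1.** *Any sequence of legal updates from $v=a=0$ has the following properties.*

1. *It has length at most $8T$.*
2. *Each update moves $v$ by at most $\gamma$, and $\|v\|\le3$ throughout.*
3. *There are at most $\rho^{-2}$ disjoint time intervals over which $v$ has net displacement greater than $3\rho$.*

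*Proof.* The potential
$$P=\|v-w_*\|^2+\|a-w_*\|^2=2\Big\|\frac{v+a}2-w_*\Big\|^2+\frac12\|v-a\|^2$$
starts at 2. Adding $\gamma u/2$ to $v$ lowers $P$ by at least $\gamma^2/4$. The leash then moves each vector by some distance $b\le\gamma/4$. It preserves the midpoint, so it lowers $P$ by at least $2\rho b$. This proves the first two claims, and shows that the path of $a$ has length at most $1/\rho$.

After each update, $\|v-a\|\le\rho$. A displacement of $v$ by more than $3\rho$ therefore displaces $a$ by more than $\rho$. This proves the third claim. ∎

**Lemma 2.** *With probability at least $0.9$, every $C_i$ contains the open ball of radius $\sigma$ about $c_i$.*

*Proof.* Phase 1 has at most $n+8T$ trials. Condition on the history before one of them, and suppose some $y\notin C_i$ has $\|y-v\|<\sigma$. Let $u$ be the normalized gap that the decoder would return at $(i,y)$. Then $u^\top v<\sigma$, and $u$ has nonnegative inner product with all of $C_i$.

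The trial can therefore succeed only if $|u^\top h|<\sigma$. A coordinate of a uniform unit vector in $\mathbb R^D$ has absolute value below $t$ with probability at most $t\sqrt D$. So success has probability at most $2\sigma\sqrt D/\gamma=1/(10(n+8T))$. A union bound finishes the proof. ∎

At any step of Phase 2, let $M_i$ be the number of updates that Fix$(i,h_i)$ would make from the current state. Put $\mu=\sum_i\pi_iM_i$. The next lemma shows that a pass makes progress unless a sample step would have been productive.

**Lemma 3.** *If $\theta\le1/2$, an accepted pass satisfies $\ln(F'/F)\le-\theta+16e^{2\kappa}\theta\mu$.*

*Proof.* Let $\tau_i=\|r_i\|/F$ and $d_i=4\theta\|v_i-v\|/\gamma$. Then $\sum_i\tau_i^p=1$ and
$$\|r_i'\|\le(1-\theta)F(\tau_i+d_i).$$
Acceptance gives $d_i\le1/\Gamma\le1/4$. Lemma 1 gives $d_i\le4\theta M_i$.

If $\tau_i\ge1/2$, then
$$(\tau_i+d_i)^{p-1}\le2\tau_i^p(1+2/\Gamma)^p\le2e^{2\kappa}\tau_i^p.$$
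Otherwise $(\tau_i+d_i)^{p-1}\le(3/4)^{p-1}\le1/n$. In both cases the quantity is at most $4e^{2\kappa}\pi_i$. By the mean value theorem,
$$\sum_i(\tau_i+d_i)^p\le1+p\sum_id_i(\tau_i+d_i)^{p-1}\le1+16pe^{2\kappa}\theta\mu.$$
Take $p$-th roots and logarithms. ∎

**Theorem 2.** *Given only a violation decoder, a randomized algorithm always returns a separator, and its expected number of calls is*
$$O\Big(T+nT^{1/3}\big(\log n\cdot\log(nDT)\big)^{2/3}\Big).$$
*If $n\ge T$, the bound can be made $O\big(n\min\{T,\ T^{1/3}\log^{2/3}(nD)\}\big)$.*

*Proof.* If $L>T$, the classical perceptron meets both bounds. Otherwise run Algorithm 2. Then $K\ge14L$, so $\theta\le1/2$.

*Cost.* The shared state, including the private runs it adopts, follows one sequence of legal updates. Sample steps therefore make at most $8T$ updates in total. Given the current state, a sample step makes $\mu$ updates in expectation. The coin that chooses between a pass and a sample step is independent of that state and has odds $K:N$. Consequently
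$$\mathbb E\sum_{\text{passes}}\mu=\frac KN\,\mathbb E\sum_{\text{sample steps}}\mu\le\frac{8TK}N.\tag{3}$$

A pass costs $\sum_i(1+M_i)\le n+2n\mu$ calls, since $\pi_i\ge1/(2n)$. By (3), all passes together cost $O(nK)$ in expectation. The expected number of sample steps is at most $N$, and Phase 1 costs $O(n+T)$. The expected total is $O(nK+N)$.

*Progress.* By Lemma 1, the number of rejected passes is at most
$$\rho^{-2}=576\,\Gamma^2L^2T/K^2\le K/4.$$
By (3) and Markov's inequality, $16e^{2\kappa}\sum_{\text{passes}}\mu\le K/4$ with probability at least $0.9$. On that event, either $F$ reaches zero or Lemma 3 shows that $\ln F$ falls by at least $\theta K/2=L$. Initially $F\le3n^{1/p}<4$. So at the end $\|r_i\|\le F<\sigma$ for all $i$.

*Correctness.* Since $\lambda h_i=\theta r_i$, an accepted pass adds $\lambda(v_i-h_i)$ to $w+r_i$. This increment lies in $C_i$, by the stopping rule of Fix. Hence
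$$w=(c_i-r_i)+(\text{a sum of elements of }C_i).$$
On the event of Lemma 2, $c_i-r_i\in C_i$ as well. So $w$ is a separator with probability at least $0.8$. We check it with $n$ further calls and restart on failure, which changes the expected cost by a constant factor.

The choice $\kappa=1$ gives the first bound. The choice $\kappa=1+\frac16\ln n$ gives $\Gamma\le24$ and $N=O(n^{1/3}T)$. For $n\ge T$ we then have $N=O(nT^{1/3})$, which gives the second bound. ∎

Apart from decoding, Algorithm 2 uses $O(D+\log n)$ operations per call and stores $O(n)$ vectors.

### 3.4 Kernels and General Convex Sets

With a top-two decoder, Phase 1 needs no noise. Call Update$(u/R)$ while $v^\top u<\delta/2$. Lemma 2 then holds surely with $\sigma=\gamma/2$, so $D$ disappears from Theorem 2. This variant and Algorithm 1 stay in the span of the returned gaps. Both can therefore be run with a kernel, and both apply to the hierarchical model of Liu et al.

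Theorem 2 also holds outside structured prediction. A separation oracle for a convex set $X$, queried at $y$, either confirms $y\in X$ or returns $g\ne0$ with $g^\top(x-y)\ge0$ for all $x\in X$.

**Corollary 1.** *Let $X_1,\dots,X_n\subseteq\mathbb R^D$ be convex sets given by separation oracles. Suppose their intersection contains a ball of known radius $r\le1$ centered in $B$. A point of the intersection can be found within the bounds of Theorem 2, with $T=25/r^2$.*

*Proof.* The proof of Theorem 2 uses only three facts. Each $C_i$ is closed under addition and positive scaling. A rejected query $w$ yields $u\neq 0$ with $u^\top w\le0\le u^\top w'$ for all $w'\in C_i$. Every such $u$ satisfies $u^\top w_*\ge\gamma\|u\|$.

Take $C_i=\{(x,s):s>0,\ x/s\in X_i\}$. If $s\le0$, return $(0,1)$. Otherwise query $x/s$, and convert an answer $g$ into $(g,-g^\top x/s)$. If $x_*$ is the center of the given ball, every $C_i$ contains the ball of radius $r/3$ about $(x_*,1)$. That point has norm at most $\sqrt2$, so the three facts hold with $\gamma=r/5$. ∎

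## 4 Lower Bounds

**Theorem 3.** *Let $T$ exceed a sufficiently large constant, and let $D\ge(nT)^{12}$. Consider an algorithm that finds a separator with probability at least $1/2$ whenever $(R/\delta)^2\le T$. Its worst-case expected number of calls is:*

1. *$\Omega(nT)$, if it is deterministic and has a top-one decoder;*
2. *$\Omega\big(T+n\min\{T,(T\log^2D)^{1/3}\}\big)$, if it is randomized and has a top-one decoder;*
3. *$\Omega(T+nT^{1/3})$, if it is randomized and has a top-two decoder;*
4. *$\Omega(T+n\sqrt T)$, if it is deterministic and has a top-two decoder.*

A top-one decoder is a separation oracle for $C_i$. Parts 1 and 2 therefore also apply to violation decoders and to the problem of Corollary 1. For $n\ge T$, part 2 matches Theorem 2 up to a constant factor.

### 4.1 A Decaying Chain

We hide the links of a chain among the examples, as in Carmon et al. (2021). The new ingredient is to let the chain decay geometrically. A top-one decoder cannot see a constraint that holds with tiny slack, so a decaying chain can be much longer for the same margin.

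Let $b_0,\dots,b_k$ be orthonormal, with $b_0$ fixed and $k\ge40$. Write $w_j=w^\top b_j$. For $0\le\ell\le k/2$, put
$$t=k^{-1/2},\qquad\alpha=1-\ell/k,\qquad\beta=\frac{\alpha^kt}{4k},\qquad\nu=\frac\beta{40}.$$
Fix a finite set $\Xi$ of unit vectors with $\min_{\xi\in\Xi}w^\top\xi\le-\|w\|/2$ for all $w$.

- Every $U_i$ contains the *masks* $b_0+\xi/2$, for $\xi\in\Xi$.
- The *links* are $u_1=b_1-\frac t2b_0$ and $u_j=b_j-\alpha b_{j-1}+\beta b_0$ for $2\le j\le k$. Link $j$ belongs to a single example $i_j$.
- For the top-two decoder we take $\ell=0$, and add the *short mask* $\beta b_0/2$ to every $U_i$.

Ties are broken in a fixed order, with masks first. Any such sets arise from a feature map: give the true output the feature vector $0$ and the other outputs the vectors $-u$.

All gaps have norm at most 2. The vector $w^\circ=b_0+t\sum_{j\ge1}b_j$ has norm $\sqrt2$. Its inner product is at least $1/4$ with each mask $b_0+\xi/2$, is $t/2$ with $u_1$, and is $\ell t/k+\beta$ with the other links. Hence
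$$\gamma\ge\ell k^{-3/2}/3\quad\text{(top-one)},\qquad\gamma\ge k^{-3/2}/24\quad\text{(top-two)}.\tag{4}$$

Call $w$ *$s$-blind* if $|w_j|\le\nu\|w\|$ for all $j>s$.

**Lemma 4.** *The answer to an $s$-blind query is unchanged if all links $j\ge s+2$ are deleted. No $(k-1)$-blind vector is a separator.*

*Proof.* The case $w=0$ follows from the tie rule, so let $\|w\|=1$. Some mask has value at most $w_0-1/4$. A link $j\ge s+2$ has value at least $\beta w_0-2\nu$.

If $w_0<1/8$, the mask's value is negative and strictly smaller than the link's. If $w_0\ge1/8$, the link's value exceeds $\beta w_0/2>0$. It is then not a violator, and it loses to the short mask when that is present. This proves the first claim.

A unit separator has $w_0>1/4$ and $w_1>tw_0/2$. It also has $w_j>\alpha w_{j-1}-\beta w_0$ for $j\ge2$. By induction,
$$w_k>(\alpha^kt/2-k\beta)w_0=k\beta w_0>\nu.\qquad∎$$

### 4.2 Proof of Theorem 3

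For the top-one decoder, given $5\le\ell\le T/100$, take $k=\lfloor(\ell^2T/9)^{1/3}\rfloor$. Then $2\ell\le k\le T$, and (4) gives $\gamma^{-2}\le T$.

**Part 1.** Take $\ell=T/100$, so that $k=\Omega(T)$. We build the instance while the algorithm runs.

A stage ends as soon as all $n$ examples have been queried within it. At the last call of stage $j$, assign link $j$ to the example being queried. Choose $b_j$ orthogonal to the earlier basis vectors and to all queries so far. Answer every call using the links assigned up to that point.

If the algorithm stops after fewer than $nk$ calls, it has completed fewer than $k$ stages. Choose the remaining basis vectors orthogonal to all queries and to the output. Give the remaining links to an example not queried in the unfinished stage. By Lemma 4, all answers are consistent with this instance, and the output is not a separator.

**Parts 2 and 3.** For part 2 take $\ell=\min\{\frac18\log_2D,\ T/100\}$. For part 3 take $\ell=0$ and $k=\lfloor(T/576)^{1/3}\rfloor$. Draw $b_1,\dots,b_k$ as a uniformly random orthonormal frame orthogonal to $b_0$. Draw the locations $i_j$ independently and uniformly. Consider an algorithm that makes at most $nk/8$ calls.

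Run it against a simulator with a counter $s$, initially 0. On a query to example $i_{s+1}$, with $s<k$, the simulator first increments $s$. It always answers using only the masks and the links $1,\dots,s$.

Given the past, the wait for the next increment is at least $n/2$ calls with probability at least $1/2$. If $s$ reaches $k$, at most $k/4$ of the waits were that long. Comparison with a binomial variable and Chebyshev's inequality bound the probability of this by $4/k\le0.1$.

Now consider a vector $w$ chosen while the counter equals $s$. Given the history, each $b_j$ with $j>s$ is uniform on the unit sphere of a subspace of dimension at least $D-k$. So $\mathbb E w_j^2\le\|w\|^2/(D-k)$. Since $\alpha^k\ge4^{-\ell}$, we also have $\nu^{-2}\le25600\,T^3\sqrt D$. The probability that some query, or the output, is not $s$-blind is thus at most
$$\frac{nk^2}{(D-k)\nu^2}\le\frac{51200\,nT^5}{\sqrt D}\le0.01.$$

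Outside these two events, Lemma 4 shows that the real and simulated runs coincide and that the output is not a separator. The success probability is therefore at most $0.11$. Truncating an algorithm at four times its expected cost lowers its success probability by at most $1/4$. So the bound $\Omega(nk)$ also holds for expected cost.

For the term $\Omega(T)$ we adapt the construction of Nemirovski and Yudin (1983). Take $k=\lfloor T/32\rfloor$ and $\beta=t/(4k)$. Give every example the masks $b_0+\xi/2$ and all the links $u_j=b_j-(2k-j)\beta b_0$. Then $w^{\circ\top}u_j\ge t/2$, so $\gamma^{-2}\le T$.

Lemma 4 remains true for this instance. Take a unit $s$-blind $w$ and $j\ge s+2$. If $w_0\ge1/8$, then $w^\top(u_j-u_{s+1})\ge\beta w_0-2\nu>0$. If $w_0<1/8$, then $w^\top u_j>-1/8$, so a mask is smaller. Finally, a unit separator has $w_k>k\beta w_0>\nu$. The same simulation, now incrementing $s$ at every call, shows that $\Omega(k)$ calls are needed with either decoder.

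**Part 4.** The term $\Omega(T)$ has just been proved. For the other term we adapt the adversary of Woodworth and Srebro (2016). Let $k=\lfloor\sqrt T/6\rfloor$ and $t=k^{-1/2}$. Put $f_1=b_1-tb_0$ and $f_j=b_j-b_{j-1}$ for $j\ge2$. For index sets $J_i$ to be chosen, let
$$U_i=\Big\{\frac{b_0}{2k}+t\sum_{j\in A}f_j:\ A\subseteq J_i\Big\}.$$
These gaps have norm at most 2 and inner product $1/(2k)$ with $w^\circ$, so $\gamma^{-2}\le T$. The decoder returns the gap with $A=\{j\in J_i:w^\top f_j<0\}$.

Split the calls into blocks of $\lfloor n/2\rfloor$. After block $j$, choose $b_j$ orthogonal to all earlier queries and basis vectors. Put $j$ in $J_i$ exactly when $i$ was not queried in that block. A query $(i,w)$ in block $j$ then has $j\notin J_i$ and $w^\top f_l=0$ for all $l>j$. Its answer depends only on choices already made.

Suppose the algorithm outputs $w$ before completing $k$ blocks. Finish the construction with the remaining basis vectors also orthogonal to $w$. Then $\sum_jw^\top f_j=-tw_0$. If $w_0\le0$, the gap with $A=\emptyset$ is violated. Otherwise, since each $j$ lies in at least half of the sets $J_i$,
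$$\frac1n\sum_im_i(w)\le\frac{w_0}{2k}+\frac t2\sum_j\min\{0,w^\top f_j\}\le\frac{w_0}{2k}-\frac{t^2w_0}2=0.$$
So $w$ is not a separator. ∎

### 4.3 Margin Requires the Second Output

Theorem 2 finds a separator without seeing a second-best output. In high dimension, the same cannot be done for a large margin.

**Proposition 1.** *For every randomized algorithm making at most $Q\ge1$ top-one calls, there is an instance with $R=2$ and $\gamma\ge1/12$ on which its output $w\in B$ has $\min_i m_i(w)\le O(\sqrt{Q/D})$ with probability at least $0.9$.*

*Proof.* Let $\nu=\sqrt{10(Q+1)/(D-1)}$ and $\beta=40\nu$. We may assume $\beta\le1$. Give each example the masks $b_0+\xi/2$ and the gap $u=b_1+\beta b_0$, with $b_1$ uniformly random and orthogonal to $b_0$. The vector $b_0+b_1$ shows that $\gamma\ge1/12$.

In the run with $u$ deleted, all queries and the output are $0$-blind with probability at least $0.9$. On that event, the argument of Lemma 4 shows that the real run is identical. Then $w^\top u\le\nu+\beta=41\nu$. Averaging over $b_1$ yields a fixed instance. ∎

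## 5 Conclusion

We have determined the number of decoder calls needed to fit separable structured data in high dimension. With the ordinary decoder, the classical perceptron is optimal among deterministic algorithms. Randomization reduces the number of passes from $T$ to about $T^{1/3}$, and this gain disappears only when the dimension is exponential in $T$. The second-best output gives a dimension-free gain even without randomness, and it makes margin maximization possible.

The lower bounds concern black-box decoders and general feature maps. They do not exclude faster methods that use the internal structure of a particular decoder, such as the dynamic program on a tree. We have not optimized constants or treated non-separable data.

## References

Agmon, S. 1954. The relaxation method for linear inequalities. *Canadian Journal of Mathematics* 6.

Asi, H.; Carmon, Y.; Jambulapati, A.; Jin, Y.; and Sidford, A. 2021. Stochastic bias-reduced gradient methods. In *NeurIPS*. arXiv:2106.09481.

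Boyd, S.; Parikh, N.; Chu, E.; Peleato, B.; and Eckstein, J. 2011. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Foundations and Trends in Machine Learning* 3(1).

Carmon, Y.; Jambulapati, A.; Jin, Y.; and Sidford, A. 2021. Thinking inside the ball: Near-optimal minimization of the maximal loss. In *COLT*. arXiv:2105.01778.

Clarkson, K. L.; Hazan, E.; and Woodruff, D. P. 2010. Sublinear optimization for machine learning. In *FOCS*.

Collins, M. 2002. Discriminative training methods for hidden Markov models: Theory and experiments with perceptron algorithms. In *EMNLP*.

Huang, L.; Fayong, S.; and Guo, Y. 2012. Structured perceptron with inexact search. In *NAACL*.

Liu, D.; Tu, B.; Qian, H.; and Zhang, Z. 2013. Large-scale hierarchical classification via stochastic perceptron. In *AAAI*.

Motzkin, T. S., and Schoenberg, I. J. 1954. The relaxation method for linear inequalities. *Canadian Journal of Mathematics* 6.

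Nemirovski, A., and Yudin, D. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Novikoff, A. 1962. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*.

Pierra, G. 1984. Decomposition through formalization in a product space. *Mathematical Programming* 28.

Pillutla, K.; Roulet, V.; Kakade, S. M.; and Harchaoui, Z. 2018. A smoother way to train structured prediction models. In *NeurIPS*. arXiv:1902.03228.

Soheili, N., and Peña, J. 2012. A smooth perceptron algorithm. *SIAM Journal on Optimization* 22(2).

Woodworth, B., and Srebro, N. 2016. Tight complexity bounds for optimizing composite objectives. In *NIPS*. arXiv:1605.08003.

Zhang, S.; Choromanska, A.; and LeCun, Y. 2015. Deep learning with elastic averaging SGD. In *NIPS*.

Zhang, X.; Saha, A.; and Vishwanathan, S. V. N. 2010. Faster rates for training max-margin Markov networks. arXiv:1003.1354.
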